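# Internal Relations before Prediction: A Sharp Threshold for Attention boosted Individualized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention boosted Individualized Regression assigns to each image an internal relation map, computed from a shared query-key matrix. We ask whether these maps can be learned from fewer samples than an image has pixels. For Gaussian images with $p\gg d$ patches of $d$ pixels each, we show that they can, although no predictor can then be guaranteed any correlation with the response. Let $\rho$ be the share of response variance that individualization explains beyond a linear model, and let $\theta=n\rho/\sqrt{pd^3}$. Recovery of the query-key matrix has a sharp information-theoretic threshold at $\theta=1$, even when the matrix is known to be a rotation. When $p\ll d^5$, the minimax squared-sine risk converges to exactly $\min(1,\theta^{-2})$. A tuning-free spectral estimator attains both the threshold and the risk.

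## 1 Introduction

Individualized models are valued for two reasons: they may predict better, and they give each subject an interpretation of its own. In the Attention boosted Individualized Regression (AIR) of Yang, Cao and Feng [20], the interpretation is an internal relation map among the patches of an image. Imaging studies, however, often have fewer subjects than pixels. The brain MRI analysis in [20], for instance, has 1059 subjects and slices of 2304 pixels. It is therefore natural to ask whether a relation map can be trusted when the regression coefficients cannot be estimated.

Existing theory does not address this regime. The analysis in [20] assumes a restricted isometry property, which requires at least as many samples as pixels. Later, [17] proved localization and prediction guarantees for a different, diagonalized form of attention. For linear attention, [13] characterized identifiability, and [21] gave a polynomial-time learner that fits the whole predictor in a cubic feature space. Sharp asymptotics for related sequence models were derived in [10, 3], with sample sizes proportional to the number of parameters.

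The closest results come from unbalanced matrix estimation. When a wide low-rank matrix is observed with noise or missing entries, its short factor can be recovered well before its long factor [6, 5, 7]. Under independent additive noise, Feldman [11] found the exact spectral transition, and Montanari and Wu [16] found the information-theoretic limits in the Gaussian case. The geometric-mean scale and the shape of the risk curve below are those of that model. In linear regression, Kong and Valiant [15] showed that a scalar, the explained variance, can be estimated before prediction is possible.

This paper determines the exact limit for learning the relation maps of AIR from scalar responses. For fixed $\rho$, the threshold $\sqrt{pd^3}/\rho$ is smaller than the number of parameters by a factor of order $\sqrt{p/d}$. Neither half of the result follows from the additive model. The features are strongly dependent cubic polynomials, and their empirical correlation with the response is not a sufficient statistic. Our upper bound decomposes the estimator over patches, so that sharp matrix concentration [4, 1] applies. Our exact lower bound integrates by parts against the posterior, as in the van Trees inequality [12]. With a resolvent as the test function, this shows that the data carry no usable information orthogonal to the spectral estimate.

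## 2 Individualized regression with few samples

We observe $n$ independent samples from AIR with linear attention,
$$
y_i=\langle X_i,\;C+A_i^\top D\rangle+\varepsilon_i,\qquad A_i=X_iWX_i^\top,\qquad \|W\|_F=1. \tag{1}
$$
Here $X_i\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1)$ entries, and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$. The matrices $C,D\in\mathbb R^{p\times d}$ with $D\neq0$, the query-key matrix $W\in\mathbb R^{d\times d}$, and $\sigma\ge0$ are all unknown. The matrix $A_i$ is the internal relation map of subject $i$.

We write $\|\cdot\|$ for the operator or Euclidean norm, and $w=\mathrm{vec}(W)$, $v=\mathrm{vec}(V)$, and so on. Following [20], the loss is
$$
\mathrm{dist}^2(U,U')=1-\frac{\langle U,U'\rangle^2}{\|U\|_F^2\|U'\|_F^2}.
$$

Part of the heterogeneous coefficient $A_i^\top D$ acts in the same way on every subject. To separate that part, define
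$$
G_i=\frac{X_i^\top X_i-pI}{\sqrt p},\qquad Z_i=G_i\otimes X_i^\top,\qquad B=C+pDW^\top,\qquad V=\sqrt p\,D .
$$
Then (1) becomes
$$
y_i=\langle X_i,B\rangle+\langle X_iWG_i,V\rangle+\varepsilon_i=\langle X_i,B\rangle+w^\top Z_iv+\varepsilon_i . \tag{2}
$$
Two numbers describe the parameters:
$$
\rho=\frac{\|V\|_F^2}{\mathbb Ey_1^2},\qquad \kappa=\frac{\|W\|\,\|D\|}{\|D\|_F}.
$$
We assume $\kappa\to0$, which says that $W$ or $D$ has large stable rank. When also $d/p\to0$, Lemma A.1 shows that $\rho$ is, up to a factor $1+o(1)$, the gain in $R^2$ of the true model over the best linear predictor.

**Remark 2.1.** Some restriction on $\kappa$ is necessary. If $W=ab^\top$ and $D=ce^\top$, the heterogeneous term equals $(c^\top Xa)(b^\top X^\top Xe)$. It is unchanged when $b$ and $e$ are exchanged, so $W$ is not identifiable; compare [13]. For independent $b$ and $e$, the difference of the two matrices $\mathrm{vec}(W)\mathrm{vec}(D)^\top$ has rank two and is annihilated by every sample. Thus the 2-RIP condition of [20] cannot hold when $d\ge2$, and we do not use it.

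## 3 Computation

We estimate $W$ without estimating $C$ or $D$. Form the symmetric $d^2\times d^2$ matrix
$$
S=\frac1{n\sqrt{pd^3}}\sum_{i\ne k}y_iy_k\,Z_iZ_k^\top
=\frac1{n\sqrt{pd^3}}\sum_{i\ne k}y_iy_k\,(G_iG_k)\otimes(X_i^\top X_k). \tag{3}
$$
Let $\widehat w=\mathrm{vec}(\widehat W)$ be a unit eigenvector for its largest eigenvalue, and set $\widehat A_i=X_i\widehat WX_i^\top$.

This differs from the spectral initialization of [20] in two ways. The Gram matrix $X_i^\top X_i$ is centered, and the terms $i=k$ are removed, as in the off-diagonal statistics of [15, 5]. Computing $\sum_iy_iZ_i$ first, one forms $S$ in $O(npd^3+pd^5)$ operations. No knowledge of $\rho$ or $\sigma$ is needed.

## 4 Theoretical analysis

All quantities may depend on $d$, and limits are taken under the following condition.

**Condition 4.1.** $d\to\infty$, $\;d(\log d)^{20}\le p\le d^{a}$ for some constant $a$, and $n=o(pd)$.

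We first give the exact error of the estimator for individual parameter sequences.

**Theorem 4.2.** *Assume Condition 4.1, $\kappa\to0$, and $n\rho/\sqrt{pd^3}\to\theta\in(0,\infty]$. Then, in probability,*
$$
\mathrm{dist}^2(\widehat W,W)\to\min(1,\theta^{-2}),\qquad
\max_{i\le n}\left|\mathrm{dist}^2(\widehat A_i,A_i)-\min(1,\theta^{-2})\right|\to0 .
$$

In particular, the relation maps of all subjects are recovered simultaneously once $n\rho\gg\sqrt{pd^3}$. The homogeneous coefficient is arbitrary and enters only through $\rho$.

For the lower bounds, fix sequences $\rho_0>0$ with $\limsup\rho_0<1$, and $\kappa_0\to0$ with $\kappa_0\ge2/\sqrt d$. Let $\Theta$ be the set of parameters with $\rho\ge\rho_0$ and $\kappa\le\kappa_0$. Since [20] motivates $W$ as a rotation, we also consider the subset $\Theta_{\rm rot}$ on which $\sqrt d\,W$ is orthogonal. Write
$$
\mathcal R(\Theta)=\inf_{\widetilde W}\sup_{\Theta}\mathbb E\,\mathrm{dist}^2(\widetilde W,W),
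$$
where the infimum is over all estimators, efficient or not.

**Theorem 4.3.** *Assume Condition 4.1 and $n\rho_0/\sqrt{pd^3}\to\theta\in(0,\infty)$.*

*(a) If $p\rho_0^2=o(d^5)$, then $\mathcal R(\Theta)\to\min(1,\theta^{-2})$, and $\widehat W$ attains this limit.*

*(b) If $\theta<1$, then $\mathcal R(\Theta_{\rm rot})\to1$, with no further restriction on $p$.*

Theorem 4.2 and part (b) place the threshold at $n=\sqrt{pd^3}/\rho_0$ for both classes throughout Condition 4.1. Part (a) adds that no procedure improves on the leading constant of the spectral estimator above the threshold.

Finally, prediction remains impossible at all these sample sizes. For a fitted square-integrable predictor $\widetilde f$, let $\mathrm{corr}(\widetilde f)$ be the correlation of $\widetilde f(X)$ with $y$ on a new sample, taken to be zero if $\widetilde f$ is constant.

**Theorem 4.4.** *Assume Condition 4.1, and let $W$ be arbitrary and known. For any estimator $\widetilde D$ and predictor $\widetilde f$, there are parameters in $\Theta$ with this $W$ such that $\mathbb E\,\mathrm{dist}^2(\widetilde D,D)\to1$ and $\mathbb E\,\mathrm{corr}^2(\widetilde f)\to0$.*

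The proof shows that this holds for a typical Gaussian $D$. Hence, in the window $\sqrt{pd^3}/\rho_0\ll n\ll pd$, the relation maps can be asymptotically exact while the test correlation of any given method vanishes.

## 5 Discussion

The interpretive and predictive parts of AIR have different sample complexities, so poor test performance does not by itself show that the relation maps are beyond reach. The window above is nonempty exactly when $\rho_0\gg\sqrt{d/p}$. This requires substantial individualization. For example, if $C=0$ and $\sqrt d\,W$ is orthogonal, the model is nearly linear and $\rho=O(d/p)$.

Our results are asymptotic and concern Gaussian images and linear attention. We have not optimized the logarithmic factor in Condition 4.1. The extra assumption of Theorem 4.3(a) is used only to neglect the information in the conditional variances of the responses. We expect these variances to reveal $W^\top W$ when $p\rho_0^2\gg d^5$, but we have not proved this. The exact risk above the threshold in that range remains open.

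# Appendix

## A Proofs

Throughout, put
$$
N=d^2,\qquad M=pd,\qquad \ell=\lceil\log d\rceil,\qquad \eta=\sqrt{d/p}\lesssim\ell^{-10},
$$
so that $\sqrt{pd^3}=\sqrt{MN}=N/\eta=\eta M$. Implied constants do not depend on $d$. For a random matrix $F$, let $\|F\|_{(\ell)}=(\mathbb E\|F\|^\ell)^{1/\ell}$. All dimensions and numbers of summands are polynomial in $d$, so their $\ell$-th roots are bounded. Eigenvalues are listed in decreasing order.

### A.1 Useful lemmas

We use four standard tools.

**(T1) Hypercontractivity.** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$.

**(T2) Gaussian singular values [9].** Let $\Gamma$ be an $m\times d$ standard Gaussian matrix with $m\ge d$, and let $\xi=\|(\Gamma^\top\Gamma)^{1/2}-\sqrt mI\|$. Then $\mathbb P(\xi>\sqrt d+t)\le2e^{-t^2/2}$. Consequently $\xi$ and $\|G_i\|$ have $L^q$ norms $O(\sqrt d)$ for $q=O(\ell)$, and $\max_i\|G_i\|\le5\sqrt d$ with probability tending to one.

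**(T3) Uniform smoothness [14, Proposition 4.3].** For matrix martingale differences $F_i$ and the Schatten norm of order $q\ge2$,
$$
\Big(\mathbb E\Big\|\sum_iF_i\Big\|_{S_q}^q\Big)^{2/q}\le(q-1)\sum_i\big(\mathbb E\|F_i\|_{S_q}^q\big)^{2/q}.
$$
Taking $q=\ell$ gives the first bound below. Applying it twice, separately for $i<k$ and $i>k$, gives the second:
$$
\Big\|\sum_iF_i\Big\|_{(\ell)}^2\lesssim\ell\sum_i\|F_i\|_{(\ell)}^2,\qquad
\Big\|\sum_{i\ne k}F_{ik}\Big\|_{(\ell)}^2\lesssim\ell^2\sum_{i\ne k}\|F_{ik}\|_{(\ell)}^2 .
$$
Here $F_{ik}$ is a function of $(\omega_i,\omega_k)$, the $\omega_i$ are independent, and $F_{ik}$ has mean zero given either argument.

**(T4) Matrix Rosenthal inequality [8, Theorem A.1].** Independent positive semidefinite matrices satisfy
$$
\Big\|\sum_iF_i\Big\|_{(\ell)}\lesssim\Big\|\sum_i\mathbb EF_i\Big\|+\ell\max_i\|F_i\|_{(\ell)} .
$$

**Lemma A.1.** *Let $(X,G,Z)$ be a single sample, let $w,w'$ be unit vectors, and put $\Sigma_{ww'}=\mathbb E[Z^\top ww'^\top Z]$. For all $B,V,V'\in\mathbb R^{p\times d}$:*

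*(a)* $\big|\mathbb E[\langle X,B\rangle\,w^\top Zv]\big|\le2\eta\|B\|_F\|V\|_F$.

*(b)* $\big|v^\top\Sigma_{ww'}v'-\langle w,w'\rangle\langle v,v'\rangle-\langle VW'^\top,V'W^\top\rangle\big|\le8\eta^2\|V\|_F\|V'\|_F$.

*(c) For large $d$, $\Sigma_{ww}\preceq3I$ and $\|\Sigma_{ww'}-\langle w,w'\rangle I\|_F\le(d^{-1/2}+8\eta^2)\sqrt M$.*

*(d) For every unit $u\in\mathbb R^d$, $\mathbb E(u^\top G^2u/d-1)^2\lesssim1/d$.*

*Proof.* We have $w^\top Zv=\sum W_{ab}V_{jc}X_{ja}G_{bc}$. Apply Wick's formula, noting that centering removes the pairing of the two factors inside $G_{bc}$. The expectation in (a) equals $p^{-1/2}\{\mathrm{tr}(W)\langle B,V\rangle+\langle B,VW\rangle\}$, which gives the bound.

For (b), consider $\mathbb E[X_{ja}G_{bc}X_{j'a'}G_{b'c'}]$. The two pairings that join $X_{ja}$ to $X_{j'a'}$ give the two main terms. Each of the other eight has weight $\delta_{jj'}/p$ and contracts the tensors $t_j=(W_{ab}V_{jc})_{abc}$ and $t'_j=(W'_{ab}V'_{jc})_{abc}$, with at most one internal trace in each. Such a contraction is at most $d\|t_j\|_F\|t_j'\|_F$ in absolute value. Summing over $j$ proves (b).

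The second main term is the bilinear form of the map $V'\mapsto V'W^\top W'$. This map has operator norm at most $1$ and squared Frobenius norm at most $p=M/d$, which gives (c).

For (d), take $u=e_1$ by rotation invariance. Then $u^\top G^2u=G_{11}^2+(1+G_{11}/\sqrt p)\chi^2_{d-1}$, with the chi-square variable independent of $G_{11}$. □

Let $b(t)=2$ for $t\le1$ and $b(t)=t+1/t$ for $t>1$. For a centered self-adjoint random matrix $\Xi$, put $\nu(\Xi)^2=\sup_{\|F\|_F=1}\mathbb E|\langle F,\Xi\rangle|^2$.

**Lemma A.2.** *Let $\Xi=\sum_j\Xi_j$ be a sum of independent centered symmetric $N\times N$ matrices. Suppose that*
$$
\|\mathbb E\Xi^2-I\|\to0,\qquad \nu(\Xi)=o(\ell^{-3/2}),\qquad \bar R:=(\mathbb E\max_j\|\Xi_j\|^2)^{1/2}=o(\ell^{-6}).
$$
*Then $\lambda_1(tww^\top+\Xi)\to b(t)$ in probability, for deterministic unit $w$ and fixed $t\ge0$.*

*Proof.* Let $Y$ be the centered Gaussian matrix with the covariance of $\Xi$, and put $\varsigma=\|\mathbb E\Xi^2\|^{1/2}$. Spectrum universality for unbounded summands [4, Theorem 2.7] applies when $\bar R\ell^3\lesssim\varsigma$. It bounds the expected Hausdorff distance between the spectra of $tww^\top+\Xi$ and $tww^\top+Y$ by
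$$
O\big(\nu(\Xi)\ell^{1/2}+\bar R^{1/6}\varsigma^{5/6}\ell\big)=o(1).
$$
By [1, Theorem 3.1], a centered self-adjoint Gaussian matrix $Y_0$ with $\mathbb EY_0^2=I$ satisfies
$$
\lambda_1(tww^\top+Y_0)=b(t)+O_P\big(\nu(Y_0)^{1/2}\ell^{3/4}+\nu(Y_0)\ell^{1/2}\big).
$$
It remains to make $Y$ exactly isotropic. Choose positive $\delta\to0$ with $\|\mathbb EY^2-I\|\le\delta$, and put $\Lambda=(1+2\delta)I-\mathbb EY^2$, so that $\delta I\preceq\Lambda\preceq3\delta I$. Let $Y'=\Lambda^{1/2}Y_{\rm GUE}\Lambda^{1/2}/\sqrt{\mathrm{tr}\Lambda}$, where $Y_{\rm GUE}$ is an independent GUE matrix with unit entry variances. Then $\mathbb EY'^2=\Lambda$, $\|Y'\|=O_P(\sqrt\delta)$ and $\nu(Y')\le3\sqrt{\delta/N}$. Take $Y_0=(Y+Y')/\sqrt{1+2\delta}$. □

### A.2 Proof of Theorem 4.2

Rescale so that $\mathbb Ey_1^2=1$. Then $\|V\|_F^2=\rho$, and Lemma A.1 gives $\|B\|_F^2+\rho\le1+o(1)$. By (T1), $y_i$ has $L^q$ norm $O(q^{3/2})$. Put $\theta_d=n\rho/\sqrt{MN}$. Since $\theta_d\gtrsim1$ and $n=o(M)$,
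$$
N/n\lesssim\eta\rho,\qquad \eta=o(\rho). \tag{4}
$$

Multiplying $B$, $V$ and all the $X_i$ on the left by one orthogonal matrix changes neither the responses nor $S$. We may therefore assume that $B$ and $V$ vanish outside their first $2d$ rows. Let $X_i^{(1)}$ consist of those rows of $X_i$, and $X_i^{(2)}$ of the other $m=p-2d$ rows. Splitting $X_i^\top X_k$ accordingly in (3) gives $S=S^{(1)}+S^{(2)}$.

**Step 1: the signal.** Put $Z_i^{(1)}=G_i\otimes X_i^{(1)\top}$ and $T=n^{-1}\sum_iy_iZ_i^{(1)}$, and restrict $V$ to its first $2d$ rows. For $W',V'$ of unit Frobenius norm,
$$
|\langle VW'^\top,V'W^\top\rangle|\le\|V\|\|W\|=\kappa\sqrt\rho .
$$
Lemma A.1 and (4) thus give $\|\mathbb ET-wv^\top\|\le\kappa\sqrt\rho+O(\eta)=o(\sqrt\rho)$.

Next, $\|y_iZ_i^{(1)}\|_{(\ell)}\lesssim\ell^{3/2}d$, so (T3) gives $\|T-\mathbb ET\|_{(\ell)}\lesssim\ell^2\sqrt{N/n}=o(\sqrt\rho)$. Also $n^{-2}\sum_i\mathbb E[y_i^2\|Z_i^{(1)}\|^2]\lesssim N/n=o(\rho)$. Hence, in operator norm,
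$$
S^{(1)}=\frac n{\sqrt{MN}}\Big(TT^\top-\frac1{n^2}\sum_iy_i^2Z_i^{(1)}Z_i^{(1)\top}\Big)=\theta_d\,\big(ww^\top+o_P(1)\big). \tag{5}
$$

**Step 2: making the remaining patches independent.** Take the polar decomposition $X_i^{(2)}=U_iP_i$. The factor $U_i$ is uniform among $m\times d$ matrices with orthonormal columns. It is independent of
$$
\mathcal F=\sigma\big(X_i^{(1)},P_i,\varepsilon_i:i\le n\big),
$$
whereas $y_i$ and $G_i$ are $\mathcal F$-measurable. Let $\widetilde P_i$ be fresh independent copies of $P_i$. Then the matrices $\Gamma_i=U_i\widetilde P_i$ are standard Gaussian and independent of $\mathcal F$. Let $\Xi$ be $S^{(2)}$ with $X_i^{(2)}$ replaced by $\Gamma_i$, keeping $y_i$ and $G_i$ unchanged.

The matrix $n\sqrt{MN}(S^{(2)}-\Xi)$ is the sum over $i\ne k$ of
$$
F_{ik}=y_iy_k\,G_iG_k\otimes\big(P_iU_i^\top U_kP_k-\widetilde P_iU_i^\top U_k\widetilde P_k\big).
$$
These terms have mean zero given the variables of either index, because $\mathbb EU_i=0$. Moreover,
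$$
\sqrt m\,\|U_i^\top U_k\|\le\|U_i^\top\Gamma_k\|+\|\widetilde P_k-\sqrt mI\|,
$$
and $U_i^\top\Gamma_k$ is a $d\times d$ standard Gaussian matrix. By (T2), for $q=O(\ell)$, the $L^q$ norms of $\|U_i^\top U_k\|$, $\|P_i-\widetilde P_i\|$ and $\|P_i\|$ are $O(\eta)$, $O(\sqrt d)$ and $O(\sqrt p)$. Hölder's inequality gives $\|F_{ik}\|_{(\ell)}\lesssim\ell^3d^2$, and (T3) yields
$$
\|S^{(2)}-\Xi\|_{(\ell)}\lesssim\ell^4\eta\to0. \tag{6}
$$

**Step 3: the noise.** Let $\gamma_{ij}\in\mathbb R^d$ be row $j$ of $\Gamma_i$, and put $J_i=y_iG_i/\sqrt{nd}$. Then
$$
\Xi=\sum_{j=1}^m\Xi_j,\qquad \Xi_j=\frac1{\sqrt{pd}}\sum_{i\ne k}J_iJ_k\otimes\gamma_{ij}\gamma_{kj}^\top .
$$
Given $\mathcal F$, the $\Xi_j$ are independent, centered and symmetric. On an event in $\mathcal F$ of probability tending to one,
$$
\sum_i\|J_i\|^2\le50,\quad \max_i\|J_i\|=o(1),\quad \Big\|\sum_iJ_i^2-I\Big\|=o(1),\quad \sum_i\mathrm{vec}(J_i)\mathrm{vec}(J_i)^\top\preceq I. \tag{7}
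$$
The first two bounds follow from (T2) and $\mathbb Ey_i^4\lesssim1$. In the third, the sum has mean $I+O(d^{-1/2})$ by Lemma A.1(d) and Cauchy–Schwarz, and fluctuation $O(\ell^{7/2}/\sqrt n)$ by (T3). In the fourth, the mean has norm $O(1/d)$, by (T1) and $\mathbb E\langle F,G_i\rangle^2\le2\|F\|_F^2$. Its fluctuation is $O(\ell^{7/2}\sqrt{N/n})=o(1)$ by (T3) and (4).

We verify the hypotheses of Lemma A.2 conditionally on $\mathcal F$, assuming (7). First,
$$
\mathbb E\Xi^2=\frac mp\sum_{i\ne k}\Big(J_iJ_k^2J_i+\frac1d(J_iJ_k)^2\Big)\otimes I=I+o(1).
$$
Second, for $F=\sum_{a,b}F_{ab}\otimes e_ae_b^\top$,
$$
\mathbb E\langle F,\Xi\rangle^2\le\frac2d\sum_{a,b}\sum_{i,k}\langle J_iF_{ab},J_k\rangle^2\le\frac2d\sum_{a,b}\sum_i\|J_iF_{ab}\|_F^2\le\frac{100}d\|F\|_F^2 .
$$
Third, (T3) gives $\|\Xi_j\|_{(\ell)}\lesssim\ell d/\sqrt{pd}=\ell\eta$, so $\bar R\lesssim\ell^{-9}$. Thus Lemma A.2 applies to both $\Xi$ and $-\Xi$.

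**Step 4: the eigenvector.** If $\theta=\infty$, then $S/\theta_d=ww^\top+o_P(1)$, so $\langle\widehat w,w\rangle^2\to1$.

If $\theta<\infty$, then (5) and (6) give $S=\theta ww^\top+\Xi+o_P(1)$. Hence $\lambda_1(S+hww^\top)\to b(\theta+h)$ for fixed $h\ge-\theta$. Apply
$$
\lambda_1(S+hww^\top)\ge\lambda_1(S)+h\langle\widehat w,w\rangle^2
$$
with small $h$ of both signs, and use interlacing with $h=-\theta$. Since $b$ is differentiable, we obtain
$$
\langle\widehat w,w\rangle^2\to b'(\theta)=(1-\theta^{-2})_+\ \text{ in probability},\qquad \lambda_2(S)\le2+o_P(1). \tag{8}
$$

Finally, when $\|G_i\|\le5\sqrt d$, all $W',W''$ of unit Frobenius norm satisfy
$$
p^{-2}\langle X_iW'X_i^\top,X_iW''X_i^\top\rangle=\langle W',W''\rangle+O(\eta).
$$
This proves the assertion about the relation maps. □

### A.3 A prior for the lower bounds

Fix $\delta>0$ small enough that $r=(1+\delta)\rho_0$ has $\limsup r<1$. Set $B=0$ and $\sigma^2=1-r$, and draw $v\sim\mathcal N(0,rI/M)$ independently of $w$. The law of $w$ is specified in each proof.

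By (T2) and Lemma A.1(b), $\rho/r\to1$ in probability and $\mathbb P(\kappa\le2/\sqrt d)\to1$. The parameters therefore lie in $\Theta$ with probability tending to one. As our losses are bounded, it suffices to bound Bayes risks.

Write $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf y=(y_1,\dots,y_n)^\top$. Put $\phi_i=Z_i^\top w$, and let $\Phi_w$ have rows $\phi_i^\top/\sqrt M$. Integrating out $v$ gives
$$
\mathbf y\mid \mathbf X,w\ \sim\ \mathcal N(0,K_w),\qquad K_w=(1-r)I+r\Phi_w\Phi_w^\top .
$$
Let $H_w$ be $\Phi_w\Phi_w^\top$ with its diagonal set to zero. In the setting of Theorem 4.3, put
$$
\vartheta_d=nr/\sqrt{MN}\to\vartheta=(1+\delta)\theta .
$$
By Lemma A.1(c) and (T1), for unit $u,u'$, for $i\ne k$ and for fixed $q$,
$$
\|u^\top Z_iZ_k^\top u'\|_{L^q}\lesssim\sqrt M. \tag{9}
$$

**Lemma A.3.** *In the setting of Theorem 4.3, define*
$$
g_{ww'}=\frac{r^2}{MN}\sum_{i\ne k}(H_w)_{ik}Z_iZ_k^\top w' .
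$$
*Uniformly over deterministic unit vectors $w,w'$,*
$$
\mathbb E\|K_w-I\|^4\to0,\qquad \mathbb E\|g_{ww'}-\vartheta^2\langle w,w'\rangle w\|^2\to0 .
$$
*In particular, $r^2\langle H_w,H_{w'}\rangle/N=w'^\top g_{ww'}$ differs from $\vartheta^2\langle w,w'\rangle^2$ by $o(1)$ in $L^2$.*

*Proof.* We have
$$
\frac{\|\phi_i\|^2}M=\frac1d\mathrm{tr}(W^\top WG_i^2)+\frac{\mathrm{tr}(G_iW^\top G_iWG_i)}{d\sqrt p}, \tag{10}
$$
and the last trace is at most $\|G_i\|^3$ in absolute value. By Lemma A.1(d), (T1) and (T2), the diagonal part of $K_w-I$ has $\|\cdot\|_{(\ell)}$ norm $O(\ell^2d^{-1/2}+\eta)$.

For a uniformly random subset $\mathcal I\subset\{1,\dots,n\}$, the matrix $H_w$ is four times the average of its $\mathcal I\times\mathcal I^c$ block, padded with zeros. Fix $\mathcal I$, and let $\Psi$ have rows $\phi_k^\top$ for $k\notin\mathcal I$. The squared norm of the block is $M^{-2}\|\sum_{i\in\mathcal I}\Psi\phi_i\phi_i^\top\Psi^\top\|$. Given $\Psi$, the tools (T4) and (T1) and Lemma A.1(c) bound the $\|\cdot\|_{(\ell)}$ norm of this sum by
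$$
O\big(n\|\Psi\|^2+\ell^4\|\Psi\|_F^2\big).
$$
Since $\|\phi_k\|\le\|X_k\|\|G_k\|$, (T2) and (T4) show that $\|\Psi\|^2$ and $\|\Psi\|_F^2$ have $L^\ell$ norms $O(\ell M)$ and $O(nM)$. Therefore
$$
r\|H_w\|_{(\ell)}\lesssim r\ell^2\sqrt{n/M}\lesssim\ell^2\sqrt\eta\to0,
$$
which proves the first claim.

For the second, Lemma A.1(c) gives, uniformly over unit $u$,
$$
u^\top\mathbb Eg_{ww'}=\frac{r^2n(n-1)}{M^2N}\langle\Sigma_{wu},\Sigma_{ww'}\rangle=\vartheta^2\langle w,u\rangle\langle w,w'\rangle+o(1).
$$
By (9), each vector $(H_w)_{ik}Z_iZ_k^\top w'$ has second moment $O(N)$. Only $O(n^3)$ pairs of these vectors are dependent. The total variance of $g_{ww'}$ is thus $O(r^4n^3/(M^2N))=O(r^2n/M)=o(1)$. □

### A.4 Proof of Theorem 4.3(a)

For the upper bound, take any sequence in $\Theta$. Pass to a subsequence along which $n\rho/\sqrt{MN}$ converges in $[\theta,\infty]$, and apply Theorem 4.2.

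The minimax risk is nonincreasing in $n$. It is therefore enough to prove the lower bound for $\theta>1$, since the case $\theta\le1$ follows by adding samples and letting $\theta\downarrow1$. Draw $w$ uniformly from the unit sphere of $\mathbb R^N$.

**Step 1: the score.** The matrix $K_w$ is defined for every $w\in\mathbb R^N$. Let $s$ be the gradient in $w$ of the log-density of $\mathcal N(0,K_w)$ at $\mathbf y$, evaluated at the true $w$. We claim that, in $L^2$,
$$
N^{-1}(I-ww^\top)s=\vartheta_dSw-\vartheta^2w+o(1). \tag{11}
$$

Write $K=K_w$. Its derivative in a direction $e$ has entries $(r/M)\,e^\top(Z_iZ_k^\top+Z_kZ_i^\top)w$. Split this derivative into its off-diagonal part $O_e$ and its diagonal part $\Lambda_e$. Given $(\mathbf X,w)$, the variable $e^\top s$ is the centered version of $\frac12\mathbf y^\top K^{-1}(O_e+\Lambda_e)K^{-1}\mathbf y$. On the other hand,
$$
\tfrac12\mathbf y^\top O_e\mathbf y=N\vartheta_d\,e^\top Sw,\qquad \vartheta_d\,\mathbb E[Sw\mid \mathbf X,w]=g_{ww}.
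$$
Hence $e^\top\{s-N(\vartheta_dSw-g_{ww})\}$ is a centered Gaussian quadratic form, with conditional variance
$$
\tfrac12\big\|K^{-1/2}(O_e+\Lambda_e)K^{-1/2}-K^{1/2}O_eK^{1/2}\big\|_F^2\lesssim\|K-I\|^2\|O_e\|_F^2+\|\Lambda_e\|_F^2 .
$$
The inequality follows by diagonalizing $K\succeq(1-r)I$ and using $|t-1/t|\lesssim|t-1|$ for $t\ge1-r$.

Now sum over an orthonormal basis of directions $e$. By (9), $\sum_e\|O_e\|_F^2$ has $L^2$ norm $O(Nn^2r^2/M)=O(N^2)$. By Lemma A.3 and Cauchy–Schwarz, the first terms contribute $o(N^2)$ in expectation. The second terms contribute at most
$$
\frac{4r^2}{M^2}\sum_i\mathbb E\|Z_i\|^4\lesssim r^2n\lesssim r\sqrt{pd^3}=o(N^2),
$$
where the last step is the assumption $p\rho_0^2=o(d^5)$. With Lemma A.3, this gives $s/N=\vartheta_dSw-\vartheta^2w+o(1)$ in $L^2$.

The derivative of $K$ in the direction $w$ is $2r\Phi_w\Phi_w^\top$. Therefore
$$
\mathbb E(w^\top s)^2\lesssim r^2\,\mathbb E\|\Phi_w\Phi_w^\top\|_F^2\lesssim r^2(n+n^2/M)=o(N^2),
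$$
and (11) follows.

**Step 2: integration by parts.** Let $F$ be a data-dependent $N\times N$ matrix of rank at most one, with norm bounded by a constant. The tangent field $w\mapsto(I-ww^\top)Fw$ has divergence $\mathrm{tr}F-Nw^\top Fw$ on the sphere. The posterior density of $w$ is smooth and positive, and its logarithm has spherical gradient $(I-ww^\top)s$. The divergence theorem, followed by averaging over the data, gives
$$
\mathbb E\big[s^\top(I-ww^\top)Fw+\mathrm{tr}F-Nw^\top Fw\big]=0 .
$$
Divide by $N$ and insert (11). With $\Omega=(1+\vartheta^2)I-\vartheta_dS$, we obtain
$$
\mathbb E[w^\top\Omega Fw]\to0. \tag{12}
$$

**Step 3: the choice of $F$.** Statement (8) holds along every admissible deterministic sequence of parameters. It therefore holds under the prior, with $\vartheta$ in place of $\theta$. In particular, the event
$$
\mathcal E=\{\vartheta_d\lambda_2(S)\le2\vartheta+(\vartheta-1)^2/2\}
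$$
has probability tending to one. On $\mathcal E$, the restriction of $\Omega$ to its invariant subspace $\widehat w^\perp$ has all eigenvalues at least $(\vartheta-1)^2/2$.

Let $u$ be any unit-vector estimator, and let $u_\perp$ be its projection onto $\widehat w^\perp$. Choose $F=\mathbf 1_{\mathcal E}\,(\Omega^{-1}u_\perp)u_\perp^\top$, with the inverse taken on that subspace. Then (12) reads
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\langle u_\perp,w\rangle^2\big]\to0 .
$$
Since $|\langle u,w\rangle|\le|\langle\widehat w,w\rangle|+|\langle u_\perp,w\rangle|$, (8) implies $\limsup\mathbb E\langle u,w\rangle^2\le1-\vartheta^{-2}$. Thus $\liminf\mathcal R(\Theta)\ge\vartheta^{-2}$. Letting $\delta\downarrow0$ completes the proof. □

### A.5 Proof of Theorem 4.3(b)

We use a truncated second moment argument, in the spirit of [2, 18]. Choose $\delta$ so that $\vartheta<1$. Let $\pi$ be the law of $w$ when $\sqrt d\,W$ is Haar distributed on the orthogonal group. All estimates below are uniform over $w,w'$ in the support of $\pi$.

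Define a reference law $\mathbb Q$ under which $\mathbf X$ is standard Gaussian and
$$
\mathbf y\mid\mathbf X\sim\mathcal N(0,K_*),\qquad K_*=\mathrm{diag}\big(1-r+r\|G_i\|_F^2/d^2\big)_{i\le n}.
$$
Let $L_w$ be the density of $\mathcal N(0,K_w)$ relative to $\mathcal N(0,K_*)$. Let $\mathcal A_w$ be the set of designs $\mathbf X$ satisfying
$$
\max_i\|G_i\|\le5\sqrt d,\qquad \|K_w-I\|\le\epsilon_d,\qquad r^2\|H_w\|_F^2\le N .
$$
By Lemma A.3, $\mathbb P(\mathcal A_w)\to1$ if $\epsilon_d\to0$ slowly enough. Put $\bar L_w=L_w\mathbf 1_{\mathcal A_w}$.

**Step 1: integrating the responses.** Since $W^\top W=I/d$, (10) shows that $K_w-K_*-rH_w$ is diagonal, with entries $O(r\eta)$ on $\mathcal A_w$. Its squared Frobenius norm is then $O(nr^2\eta^2)=o(N)$, and $\|K_*-I\|=o(1)$. Hence $\Delta_w=K_*^{-1/2}K_wK_*^{-1/2}-I$ satisfies
$$
\|\Delta_w\|=o(1),\qquad \|\Delta_w-rH_w\|_F=o(\sqrt N)\qquad\text{on }\mathcal A_w .
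$$
On $\mathcal A_w\cap\mathcal A_{w'}$, a Gaussian integral gives
$$
\mathbb E_{\mathbb Q}[L_wL_{w'}\mid\mathbf X]=\det(I-\Delta_w\Delta_{w'})^{-1/2}\le\exp\big(\tfrac12f(\mathbf X)+o(N)\big), \tag{13}
$$
where $f=r^2\langle H_w,H_{w'}\rangle$. Indeed, the terms of order two and higher in the expansion of the log-determinant total $O(\|\Delta_w\Delta_{w'}\|_F^2)=o(N)$.

**Step 2: integrating the design.** Let $\mathbf X,\widetilde{\mathbf X}\in\mathcal A_w$. Then $\|X_i\|,\|\widetilde X_i\|\le\sqrt{2p}$, so $\|G_i-\widetilde G_i\|_F\le3\|X_i-\widetilde X_i\|_F$. As $\|W\|=d^{-1/2}$,
$$
\|X_iWG_i-\widetilde X_iW\widetilde G_i\|_F\lesssim\sqrt{p/d}\,\|X_i-\widetilde X_i\|_F .
$$
Thus $\Phi_w$ is $O(1/d)$-Lipschitz on $\mathcal A_w$ in Frobenius norm. So is $rH_w$, because $r\|\Phi_w\|^2\le\|K_w\|\le2$. Since $r\|H_w\|_F\le d$, the function $f$ is $O(1)$-Lipschitz on $\mathcal A_w\cap\mathcal A_{w'}$.

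Extend it to a function $\tilde f$ on all designs with the same Lipschitz constant. Gaussian concentration gives $\mathrm{Var}\,\tilde f=O(1)$ and $\mathbb Ee^{\tilde f/2}\le e^{\mathbb E\tilde f/2+O(1)}$. Since $\tilde f=f$ with probability tending to one, Lemma A.3 forces $\mathbb E\tilde f=N\vartheta^2\langle w,w'\rangle^2+o(N)$. Together with (13), this gives
$$
\mathbb E_{\mathbb Q}[\bar L_w\bar L_{w'}]\le\exp\big(\tfrac12N\vartheta^2\langle w,w'\rangle^2+o(N)\big). \tag{14}
$$

**Step 3: from the second moment to estimation.** For independent $w,w'\sim\pi$, the variable $\tau=\sqrt N\langle w,w'\rangle$ is the trace of a Haar orthogonal matrix. The moment $\mathbb E\tau^{2j}$ is the dimension of the space of invariants in $(\mathbb R^d)^{\otimes2j}$. This space is spanned by the $(2j-1)!!$ pairings [19], so the even moments of $\tau$ are at most the standard Gaussian ones. Expanding the exponential gives, for every integer $k\ge1$,
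$$
\mathbb E\big[\tau^{2k}e^{\vartheta^2\tau^2/2}\big]\le(1-\vartheta^2)^{-k-1/2}(2k)^k .
$$
For any unit-vector estimator $u$, Cauchy–Schwarz and (14) now yield
$$
\begin{aligned}
\mathbb E\big[\langle u,w\rangle^{2k}\mathbf 1_{\mathcal A_w}\big]
&=\mathbb E_{\mathbb Q}\Big\langle u^{\otimes2k},\int w^{\otimes2k}\bar L_w\,d\pi(w)\Big\rangle\\
&\le\Big(\iint\langle w,w'\rangle^{2k}\,\mathbb E_{\mathbb Q}[\bar L_w\bar L_{w'}]\,d\pi\,d\pi\Big)^{1/2}
\le e^{o(N)}\Big(\frac{2k}{(1-\vartheta^2)N}\Big)^{k/2},
\end{aligned}
$$
where the $o(N)$ term does not depend on $k$. Fix $t>0$ and take $k=\lfloor(1-\vartheta^2)t^2N/4\rfloor$. By Markov's inequality,
$$
\mathbb P\big(\langle u,w\rangle^2\ge t\big)\le o(1)+e^{o(N)}2^{-k/2}\to0 .
$$
Hence $\mathcal R(\Theta_{\rm rot})\to1$. □

### A.6 Proof of Theorem 4.4

Use the prior of Section A.3 with $w$ fixed. Let $\Pi$ be the projection onto the span of $\phi_1,\dots,\phi_n$. Given $\mathbf X$, the centered vector $(I-\Pi)v$ is independent of $(\Pi v,\mathbf y)$. Every data-dependent $u\in\mathbb R^M$ with $\|u\|\le1$ therefore satisfies
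$$
\mathbb E\langle u,v\rangle^2\le\mathbb E\|\Pi v\|^2+\frac rM\le\frac{r(n+1)}M=o(r). \tag{15}
$$
Since $\|v\|^2/r\to1$ in probability, taking $u=\mathrm{vec}(\widetilde D)/\|\widetilde D\|_F$ shows that $\mathrm{dist}^2(\widetilde D,D)\to1$ in probability.

Next, normalize a nonconstant $\widetilde f$ to have mean zero and variance one on a new sample $X$. Put $h=\mathbb E_X[\widetilde f(X)Z^\top w]$, and put $h=0$ if $\widetilde f$ is constant. Lemma A.1(c) gives $\|h\|^2\le3$, and
$$
\mathrm{corr}^2(\widetilde f)\le\frac{\langle h,v\rangle^2}{1-r}.
$$
By (15), the right side has expectation tending to zero. Thus the prior mean of $1-\mathrm{dist}^2(\widetilde D,D)+\mathrm{corr}^2(\widetilde f)$ tends to zero. Since the prior probability of $\Theta$ tends to one, the required parameters exist. □
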